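# Direction-only Orientation Alignment without Landmarks or Triangles: Three Edge-Disjoint Spanning Trees Suffice at Generic Positions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents in 3-dimensional space that measure the directions to each other know their relative orientation only up to a rotation about the line of sight. The missing angle is usually taken from a landmark, a triangle, or two neighbors that are already aligned. This work shows that a self-stress of the network, regarded as a truss, can supply it instead. Consider $n$ stationary agents at generic positions with exact reciprocal measurements, whose sensing graph has three edge-disjoint spanning trees. We prove that linear algebra yields all relative orientations in polynomially many operations, that a semidefinite relaxation is exact, and that a smooth distributed law with $9n$ auxiliary states per agent achieves almost global alignment. This covers every 6-edge-connected graph, whatever its girth, and all three methods can fail on a 5-edge-connected graph. If links are added at random, the methods work with high probability as soon as every agent has two links. On noncoplanar, infinitesimally distance-rigid networks, 18 auxiliary states per agent give almost global alignment at an exponential rate.

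## I. Introduction

Vehicles that cooperate in space need to agree on their coordinate axes, and often their only shared information consists of camera directions to one another. A pair of reciprocal directions fixes two of the three degrees of freedom of a relative orientation. The remaining angles, one per link, are coupled by polynomial equations around the cycles of the network. The uniqueness of their solution was studied in [2].

Published schemes with global guarantees for stationary agents avoid these equations by finding a second common vector locally. Triangles provide it in [3], [4]. In the leader-follower networks of [5], [6], every follower uses two earlier agents. Tran, Ahn and Kim [1] turn this cascade into an alignment law, which they start from a landmark or a triangle. General angle-rigid networks are treated in [7], with local convergence. The semidefinite method of [8] relies on directions collected while the agents move.

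In this work, we ask what can replace the landmark of [1] when the agents are stationary and the network has no short cycles. The starting point is that the misalignment of [1], evaluated on auxiliary vectors, is the strain of a truss with one bar per link. The agents can therefore compute the infinitesimal flexes of this truss, although they measure no distance. A common frame is a triple of constant flexes. If the link directions were independent generic vectors, three edge-disjoint spanning trees would exclude all other flexes [9]. Directions between actual points always admit rotational flexes as well, and possibly many more, so the difficulty is to single out the constant ones.

The contributions are as follows. All of them assume stationary agents and exact reciprocal measurements, and all but the third assume generic positions.

First, we show that a minimal self-stress determines the missing angle on some link through linear equations. This gives a polynomial algorithm for a class of graphs that contains those with three edge-disjoint spanning trees and the networks of [1] with at least three agents (Theorem 1). Second, on the same class, a semidefinite relaxation is exact and a smooth law aligns the agents almost globally (Theorems 2 and 3). Third, on noncoplanar, infinitesimally distance-rigid networks, a linear filter of fixed size gives exponential convergence (Theorem 4). Finally, the class is reached in a random network at the first moment at which alignment is possible, with high probability (Theorem 5), and edge-connectivity six cannot be lowered to five in Theorems 1–3 (Theorem 6).

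Several tools are borrowed. The attitude loop is that of [1]. Auxiliary matrices were used for synchronization with known relative orientations in [10], and the factorization of the relaxation follows [11]. Lemma 1 applies an observation of Flanders [12], in the spirit of Connelly's use of stresses [13].

Section II formulates the problem, and Section III presents the methods. Section IV examines two families of examples. Section V concludes, and the longer proofs are in the Appendix.

## II. Preliminaries and Problem Formulation

*Notation.* The standard basis of $\mathbb R^3$ is $\epsilon_1,\epsilon_2,\epsilon_3$, and $x^\wedge y=x\times y$. Matrices carry the Frobenius inner product, and $[A,B]=AB-BA$. Given blocks $U_1,\dots,U_n$, we write $U$ for their vertical stack. For a unit vector $b$, let $P_b=I-bb^\top$.

A matrix that commutes with $b^\wedge$ preserves the line of $b$ and commutes with the quarter turn of $b^\perp$. Hence $b^\top W=b^\top$ and $[b^\wedge,W]=0$ imply, for some scalars $\gamma$ and $s$,
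$$W=I-\gamma P_b+s\,b^\wedge,\qquad \operatorname{tr}W=3-2\gamma. \tag{1}$$

### A. Graph theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple undirected graph on $n\ge3$ agents, with neighbor sets $\mathcal N_i$. An edge *crosses* a partition of $\mathcal V$ if its ends lie in different parts.

**Definition 1.** The graph is *braced* if every partition of $\mathcal V$ into $k\ge2$ parts has at least one of these properties:

- (B1) at least $3(k-1)$ edges cross it;
- (B2) some two parts are joined by two edges;
- (B3) some triangle has its vertices in three different parts.

Graphs with three edge-disjoint spanning trees always satisfy (B1). So do 6-edge-connected graphs, which have at least $6k/2$ crossing edges. A connected graph with every edge in a triangle always satisfies (B2) or (B3).

The sensing graphs of [1] are also braced. If a partition splits the triangle $\{1,2,3\}$, then (B2) or (B3) holds. Otherwise, the first agent outside the part of this triangle gives (B2).

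### B. Problem formulation

Agent $i$ has a fixed position $p_i\in\mathbb R^3$ and an orientation $R_i\in SO(3)$, with $\dot R_i=R_i\omega_i^\wedge$. The positions are distinct. Put
$$b_{ij}=\frac{p_j-p_i}{\|p_j-p_i\|},\qquad b_{ij}^i=R_i^\top b_{ij},\qquad R_{ij}=R_i^\top R_j.$$

**Assumption 1.** Agent $i$ measures $\omega_i$ and $b_{ij}^i$, $j\in\mathcal N_i$, exactly. It controls $\dot\omega_i$ and exchanges data with its neighbors.

This assumption is in force throughout. If each agent holds a body-frame vector $y_i$, and $u_i=R_iy_i$, then
$$b_{ij}^i\cdot y_i+b_{ji}^j\cdot y_j=b_{ij}\cdot(u_i-u_j). \tag{2}$$
We call $u$ a *flex* if (2) vanishes on every edge. For a partition $\pi$ into $k$ parts, let $\mathcal F_\pi$ be the space of flexes that are constant on each part. It is the kernel of a matrix $M_\pi(p)$ with $3k$ columns and one row $(p_i-p_j)\cdot(u_i-u_j)$ per crossing edge. This matrix is linear in $p$.

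**Assumption 2.** No three agents are collinear and no four are coplanar. For every partition $\pi$, $\operatorname{rank}M_\pi(p)=\max_{q\in\mathbb R^{3n}}\operatorname{rank}M_\pi(q)$.

This is what we mean by generic positions. It fails only on a proper algebraic subset of $\mathbb R^{3n}$.

**Problem 1.** Without landmarks or leaders, compute the relative orientations efficiently, and design a distributed law under which all $R_i$ tend to a common limit and all $\omega_i$ tend to zero.

Such a law *aligns the agents almost globally* if it succeeds for all initial states, auxiliary states included, outside a set of measure zero.

## III. Orientation Alignment

### A. Self-stresses in place of landmarks

A *self-stress* of $\pi$ is a vector $\sigma$ with $\sigma^\top M_\pi(p)=0$. We set $\sigma_{ij}=0$ on noncrossing edges.

**Lemma 1.** Under Assumption 2, every self-stress $\sigma$ of $\pi$ and every $u\in\mathcal F_\pi$ satisfy
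$$\sum_{j\in\mathcal N_i}\sigma_{ij}(u_i-u_j)=0\qquad\text{for each agent } i.$$

*Proof.* Fix $q\in\mathbb R^{3n}$. The rank of $M_\pi(p+tq)$ is constant for small $t$, so $u$ extends to a smooth curve $u(t)$ in its kernel. Differentiation gives $M_\pi(q)u+M_\pi(p)\dot u(0)=0$. Multiplying by $\sigma^\top$, we obtain
$$\sum_{\{i,j\}\in\mathcal E}\sigma_{ij}(q_i-q_j)\cdot(u_i-u_j)=0.$$
As $q$ is arbitrary, the coefficient of each $q_i$ vanishes. ∎

Call $W_1,\dots,W_n\in\mathbb R^{3\times3}$ *admissible for $(\pi,i)$* if the columns of $W$ lie in $\mathcal F_\pi$, $W_i=I$, and $[b_{il}^\wedge,W_l]=0$ for all $l\in\mathcal N_i$. These conditions are linear equations in $W$. The next lemma is the main step.

**Lemma 2.** Let $\mathcal G$ be braced, let Assumption 2 hold, and let $\pi$ have $k\ge2$ parts. Then there are neighbors $i,j$ in different parts such that $\operatorname{tr}W_j=3$ for every $W$ admissible for $(\pi,i)$.

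*Proof.* For any $i$, any admissible $W$ and $l\in\mathcal N_i$, the flex condition gives $b_{il}^\top W_l=b_{il}^\top$. By (1),
$$W_l=I-\gamma_lP_l+s_lb_{il}^\wedge,\qquad P_l:=P_{b_{il}}.$$
We must choose $i$ and $j$ so that $\gamma_j=0$.

*Case (B1).* If the rows of $M_\pi(p)$ are independent, then $\dim\mathcal F_\pi\le3$. So $\mathcal F_\pi$ consists of constants, and any crossing edge will do.

Otherwise, take a minimal dependent set $\mathcal C$ of rows and a self-stress $\sigma$ with support $\mathcal C$. Suppose that $\mathcal C$ meets $k'$ parts. Its rows involve $3k'$ columns and annihilate the constants, so $|\mathcal C|\le3k'-2$. Its edges have at least $k'$ distinct endpoints. Hence some agent $i$ lies on at least one and at most five of them. Let $L$ be the set of their other ends.

Lemma 1, applied to the columns of $W$, gives $\sum_{l\in L}\sigma_{il}(I-W_l)=0$. The symmetric part is $\sum_{l\in L}\sigma_{il}\gamma_lP_l=0$. Its trace gives $\sum_{l\in L}\sigma_{il}\gamma_l=0$, and therefore
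$$\sum_{l\in L}\sigma_{il}\gamma_l\,b_{il}b_{il}^\top=0. \tag{3}$$
Fix $j\in L$. By Assumption 2, the at most four other directions are covered by two planes through the origin that do not contain $b_{ij}$. Multiply (3) on the left and right by the normals of these planes. Only the term $l=j$ survives, so $\gamma_j=0$.

*Case (B2).* Let $\{i,j\}$ be one of the two edges and $b'$ the direction of the other. Since $W$ is constant on parts,
$$0=b'^\top(I-W_j)b'=\gamma_j\|P_jb'\|^2.$$
The two edges are not parallel by Assumption 2, so $\gamma_j=0$.

*Case (B3).* Let the triangle be $\{i,j,l\}$ and put $d=p_j-p_l$. Projecting $(W_j-W_l)^\top d=0$ onto the plane of the triangle gives $\gamma_jP_jd=\gamma_lP_ld$. The vectors $P_jd$ and $P_ld$ are nonzero, lie in that plane, and are perpendicular to different sides. They are independent, so $\gamma_j=0$. ∎

### B. Computation of the relative orientations

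The algorithm uses the measurements of a single instant. It maintains a set $\mathcal E_0$ of edges on which $R_{ij}$ is known.

**Algorithm 1.** Start with $\mathcal E_0=\emptyset$, and repeat these steps until $(\mathcal V,\mathcal E_0)$ is connected or no edge is added.

1. Compute the space $\mathcal K$ of all $y\in\mathbb R^{3n}$ with $b_{ij}^i\cdot y_i+b_{ji}^j\cdot y_j=0$ on $\mathcal E$ and $y_i=R_{ij}y_j$ on $\mathcal E_0$.
2. For each $i$ and each $j\in\mathcal N_i$, minimize $\|X_j\|^2$ over $X\in\mathbb R^{3n\times3}$ with columns in $\mathcal K$, subject to
$$X_i=I,\qquad (b_{li}^l)^\wedge X_l+X_l(b_{il}^i)^\wedge=0\quad(l\in\mathcal N_i).$$
3. Whenever the minimum equals 3, declare $R_{ji}$ to be the minimizing $X_j$, and add $\{i,j\}$ to $\mathcal E_0$.

**Theorem 1.** Every declaration of Algorithm 1 is correct. If $\mathcal G$ is braced and Assumption 2 holds, then $(\mathcal V,\mathcal E_0)$ is connected after at most $n-1$ rounds. All relative orientations are then obtained with polynomially many exact arithmetic operations and zero tests.

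*Proof.* Suppose that the earlier declarations are correct, and let $\pi$ consist of the components of $(\mathcal V,\mathcal E_0)$. Put $W_l=R_lX_lR_i^\top$. By (2) and the identity $(R^\top x)^\wedge=R^\top x^\wedge R$, the matrix $X$ is feasible exactly when $W$ is admissible for $(\pi,i)$.

In particular, $X_l=R_{li}$ is feasible, with value 3. The feasible blocks $X_j$ form an affine space, which has a unique point of least norm. If the minimum is 3, that point is $R_{ji}$.

Under the additional hypotheses, if $\pi$ has two or more parts, the pair in Lemma 2 satisfies
$$\|X_j\|^2=\|W_j\|^2\ge(\operatorname{tr}W_j)^2/3=3$$
for every feasible $X$. So every round merges two components. Each step is a Gaussian elimination of polynomial size, and products along paths give the remaining $R_{ij}$. ∎

### C. Alignment of braced networks

*1) Error function.* Give each agent an auxiliary state $Y_i\in\mathbb R^{3\times r}$, and define
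$$\begin{aligned}\Psi={}&\sum_i\|Y_iY_i^\top-I\|^2+\sum_{\{i,j\}\in\mathcal E}\|Y_i^\top b_{ij}^i+Y_j^\top b_{ji}^j\|^2\\&+\sum_{\{i,j\}\in\mathcal E}\|(b_{ij}^i)^\wedge Y_iY_j^\top+Y_iY_j^\top(b_{ji}^j)^\wedge\|^2.\end{aligned}$$
For $r=3$ and $Y_i=I$, the second sum is the inter-agent misalignment of [1]. In the variables $U_i=R_iY_i$, the function becomes
$$\bar\Psi(U)=\sum_i\|U_iU_i^\top-I\|^2+\sum_{\{i,j\}\in\mathcal E}\Big(\|(U_i-U_j)^\top b_{ij}\|^2+\|[b_{ij}^\wedge,U_iU_j^\top]\|^2\Big).$$
Its zeros correspond, through $X=YY^\top$, to solutions of the semidefinite system
$$\begin{gathered}X\succeq0,\qquad X_{ii}=I\quad(i\in\mathcal V),\\ X_{ij}b_{ji}^j=-b_{ij}^i,\qquad (b_{ij}^i)^\wedge X_{ij}+X_{ij}(b_{ji}^j)^\wedge=0\quad(\{i,j\}\in\mathcal E).\end{gathered} \tag{4}$$
Without the last equation, (4) is the noiseless relaxation of [8] for a single instant.

**Theorem 2.** Let $\mathcal G$ be braced and let Assumption 2 hold. For every $r\ge3$, $\bar\Psi(U)=0$ implies $U_1=\dots=U_n$. The only solution of (4) is $X_{ij}=R_{ij}$ for all $i,j$.

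*Proof.* Partition the agents by the value of $U_l$. If there are two or more parts, take $i,j$ from Lemma 2. The matrices $W_l=U_lU_i^\top$ are admissible, so
$$\|U_i-U_j\|^2=6-2\operatorname{tr}W_j=0,$$
a contradiction. A solution of (4) factors as $YY^\top$ with $r=3n$ and $\Psi=0$. Hence $X_{ij}=R_i^\top U_iU_j^\top R_j=R_{ij}$. ∎

*2) Proposed alignment law.* Let $A_i$ consist of the first three columns of $Y_i$. With any gain $k_\omega>0$, set
$$\dot Y_i=-\omega_i^\wedge Y_i-\nabla_{Y_i}\Psi, \tag{5}$$
$$\dot\omega_i=-k_\omega\omega_i-\sum_{a=1}^3(A_i\epsilon_a)\times\epsilon_a. \tag{6}$$
Both equations use only the data of agent $i$ and its neighbors.

*3) Stability analysis.* We first treat (6) by itself.

**Lemma 3.** Let $A_i=R_i^\top\bar A(t)$, where $\bar A$ is a given $C^1$ curve of finite length whose limit $A_*$ has distinct singular values. Then $\operatorname{tr}(R^\top A_*)$ has a unique maximizer $\rho(A_*)$ on $SO(3)$. Under (6), $(R_i,\omega_i)\to(\rho(A_*),0)$ for almost all initial values. This convergence is exponential if that of $\bar A$ is.

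*Proof.* See Appendix A. ∎

**Theorem 3.** Let $\mathcal G$ be braced, let Assumption 2 hold, and let $r\ge3n$. Then (5)–(6) aligns the agents almost globally.

*Proof.* See Appendix B. ∎

No rate is claimed in Theorem 3, and the size of its controller grows with $n$. Both limitations disappear on rigid networks.

### D. Alignment of rigid networks

The network is *infinitesimally distance-rigid* if every flex has the form $u_i=a+p_i\times w$. At almost all positions, this holds for the triangle-free graph $K_{5,5}$ [14] and for every 12-connected graph [15].

Take $Y_i\in\mathbb R^{3\times6}$, and replace (5) by the linear filter
$$\dot Y_i=-\omega_i^\wedge Y_i-\sum_{j\in\mathcal N_i}b_{ij}^i\big((b_{ij}^i)^\top Y_i+(b_{ji}^j)^\top Y_j\big). \tag{7}$$
The output is a smooth version of Step 2 of Algorithm 1. Define linear maps on $Z\in\mathbb R^{6\times3}$ by
$$\begin{aligned}\mathcal L_iZ&=\Big(Y_iZ,\ \big((b_{li}^l)^\wedge Y_lZ+Y_lZ(b_{il}^i)^\wedge\big)_{l\in\mathcal N_i}\Big),\\ \mathcal M_iZ&=\operatorname{adj}(\mathcal L_i^*\mathcal L_i)\Big(\sum_{l\in\mathcal N_i}Y_l^\top Y_lZ\Big),\qquad \mathcal T_i=\mathcal L_i^*\mathcal L_i+\mathcal M_i^*\mathcal M_i,\end{aligned}$$
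where $*$ denotes the adjoint and $\operatorname{adj}$ the adjugate. In (6), let $A_i$ now be the first three columns of $Z_i^\top$, where
$$Z_i=\frac{\operatorname{adj}(\mathcal T_i)(Y_i^\top)}{1+\det\mathcal T_i}. \tag{8}$$

**Theorem 4.** Let the network be infinitesimally distance-rigid and not contained in a plane. Then (6)–(8) aligns the agents almost globally, and almost every trajectory converges exponentially. Assumption 2 is not needed.

*Proof.* See Appendix C. ∎

## IV. Examples

### A. Random networks

An agent with at most one link cannot be aligned by any method. Multiplying its $R_i(t)$ on the left by a fixed rotation about that link changes no measurement. In a random network, this is the only obstruction.

**Theorem 5.** Add links among $n$ agents one at a time in uniformly random order. Let $\tau$ be the first step at which every agent has at least two links. With probability tending to one as $n\to\infty$, the graph is braced from step $\tau$ onward, so Theorems 1–3 apply at generic positions.

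*Proof.* Adding edges preserves Definition 1, so consider step $\tau$. We use two facts that hold with probability tending to one.

First, every set $S$ with $|S|\le n/2$ is left by at least $2|S|$ edges. Indeed, the edge-isoperimetric constant of the process equals its minimum degree as long as that degree is $o(\log n)$ [16].

Second, every $S$ with $n/4\le|S|\le3n/4$ is left by at least $3n$ edges. Such a cut contains at least $3/8$ of all pairs. By Hoeffding's inequality, it receives fewer than $3n$ of the first $100n$ edges with probability at most $e^{-23n}$. There are at most $2^n$ cuts, and $\tau\sim\frac12n\log n$ in probability.

Now take a partition into $k\ge2$ parts. If one part has more than $n/2$ agents, the first fact gives at least $2(k-1)$ edges between it and the other $k-1$ parts, so (B2) holds. Otherwise, some union of parts has between $n/4$ and $3n/4$ agents, and (B1) holds. ∎

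For comparison, a spanning network of the type in [1] requires two agents from which all others can be reached by repeatedly adding an agent with two earlier neighbors. The threshold for this is of order $n^{3/2}/\sqrt{\log n}$ links [17].

### B. A 5-edge-connected network

**Theorem 6.** There are a 5-regular, 5-edge-connected graph and a nonempty open set of positions at which:

1. system (4) has more than one solution;
2. Algorithm 1 stops with $(\mathcal V,\mathcal E_0)$ disconnected;
3. for every $r\ge3n$, the law (5)–(6) fails from a set of initial states of positive measure.

*Proof.* See Appendix D. ∎

## V. Conclusion

For stationary agents at generic positions with exact reciprocal directions, self-stresses can do the work of landmarks. Three edge-disjoint spanning trees then allow a polynomial algorithm, an exact convex relaxation and almost global alignment.

Theorem 6 limits these particular methods and is not a hardness result. Efficient alignment at lower connectivity remains to be studied, as does the sensitivity to noise of the exact tests in Algorithm 1.

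## Appendix

### A. Proof of Lemma 3

We drop the index $i$. The sum $e$ in (6) satisfies $e^\wedge=A^\top-A$. For $V=\frac12\|\omega\|^2-\operatorname{tr}(R^\top\bar A)$, this gives
$$\dot V=-k_\omega\|\omega\|^2-\operatorname{tr}(R^\top\dot{\bar A}).$$
Since $e$ is bounded, so are $\omega$ and $\dot\omega$. Since $\bar A$ has finite length, $\omega$ is square integrable and $\dot\omega$ is uniformly continuous. Barbalat's lemma gives $\omega\to0$ and then $\dot\omega\to0$. Thus $R$ approaches the set on which $R^\top A_*$ is symmetric.

Write $A_*=Q_1\operatorname{diag}(s_1,s_2,s_3)Q_2^\top$ with $Q_1,Q_2\in SO(3)$ and $s_1>s_2>|s_3|$. A symmetric $R^\top A_*$ commutes with its square $A_*^\top A_*$, whose eigenvalues are distinct. It follows that $R=Q_1DQ_2^\top$, where $D=\operatorname{diag}(d_1,d_2,d_3)$, $d_a=\pm1$ and $\det D=1$. So $R$ converges to one of these four points.

The limiting system has linearization $\ddot\xi+k_\omega\dot\xi+H\xi=0$ at such a point. Here $H$ is the Hessian of $-\operatorname{tr}(R^\top A_*)$, with nonzero eigenvalues $d_as_a+d_bs_b$, $a<b$. The point $D=I$ is therefore the unique maximizer and an exponentially stable equilibrium. This yields the claim about the rate. At each other point, the Jacobian $J$ is hyperbolic and has an eigenvector $v$ with a positive eigenvalue.

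At such a point, choose a quadratic form $q$ with $\dot q\ge\|x\|^2$ along $\dot x=Jx$, as hyperbolicity permits. Then $q(v)>0$. Take a small closed ball around the point in local coordinates, and a large integer $T$. If two solutions stay in the ball for $t\ge T$, their difference $\delta$ satisfies $\frac{d}{dt}q(\delta)\ge\frac12\|\delta\|^2$. Hence $q(\delta(T))\le0$, since otherwise $q(\delta)$ would grow exponentially.

The states at time $T$ of these solutions thus form a closed set that meets each line parallel to $v$ at most once. This set is null, and so is its preimage at time zero. A union over $T$ and the three points completes the proof. ∎

### B. Proof of Theorem 3

Equation (5) is equivalent to $\dot U=-\nabla\bar\Psi(U)$, which does not involve the attitudes. The polynomial $\bar\Psi$ has bounded sublevel sets. A bounded trajectory of an analytic gradient flow has finite length [18], so $U(t)$ converges to a critical point $U_*$.

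Write $\bar\Psi(U)=f(UU^\top)$, where $f$ is a convex quadratic function on symmetric matrices. Then
$$\dot U=-G(t)U,\qquad G(t)=2\nabla f(UU^\top)\to G_*,\qquad G_*U_*=0.$$
Almost every $U(0)$ has rank $3n$. In that case every solution of $\dot x=-G(t)x$ has the form $U(t)c$ and is bounded.

We claim that then $G_*\succeq0$. Otherwise, split $x=x_-+x_+$ along the negative and nonnegative eigenspaces of $G_*$, and let $-\mu$ be the largest negative eigenvalue. Put $q=\|x_-\|^2-\|x_+\|^2$. Once $\|G(t)-G_*\|\le\mu/4$, we have, whenever $q>0$,
$$\dot q\ge2\mu\|x_-\|^2-\tfrac\mu2\|x\|^2\ge\mu q.$$
This produces an unbounded solution, a contradiction.

Let $X_*=U_*U_*^\top$, and let $X^\circ\succeq0$ have all its blocks equal to $I$. Convexity gives
$$0=f(X^\circ)\ge f(X_*)+\tfrac12\langle G_*,X^\circ-X_*\rangle\ge\bar\Psi(U_*).$$
By Theorem 2, all blocks of $U_*$ equal one matrix with orthonormal rows. Call its first three columns $A_*$.

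Replacing $U(0)$ by $U(0)Q$, with $Q\in O(r)$, replaces $U_*$ by $U_*Q$. The discriminant of $A_*^\top A_*$ is a nonzero analytic function on the connected manifold of $3\times r$ matrices with orthonormal rows. So the singular values of $A_*$ are distinct for almost every $Q$. By Fubini's theorem, they are distinct for almost every $U(0)$.

For each such $U(0)$, Lemma 3 sends all agents to $\rho(A_*)$ from almost all $(R(0),\omega(0))$. The change of variables $(R,\omega,Y)\mapsto(R,\omega,U)$ preserves null sets, so Fubini's theorem finishes the proof. ∎

### C. Proof of Theorem 4

Filter (7) reads $\dot U_i=-\sum_{j\in\mathcal N_i}b_{ij}b_{ij}^\top(U_i-U_j)$. Each column of $U$ converges exponentially to its orthogonal projection onto the flexes. Thus $U_l\to\begin{pmatrix}I&p_l^\wedge\end{pmatrix}C$, where $C\in\mathbb R^{6\times6}$ is a surjective linear function of $U(0)$. For almost every $U(0)$, $C$ is invertible and the upper left $3\times3$ block $A_*$ of $C^{-\top}$ has distinct singular values.

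Let bars denote the objects of Section III-D formed from $U_l$ and the global directions. The isometry $Z\mapsto ZR_i$ conjugates $\bar{\mathcal T}_i$ to $\mathcal T_i$, and $Y_i^\top=U_i^\top R_i$. Hence $Z_i=\bar Z_iR_i$ and $A_i=R_i^\top\bar A_i(U)$, with $\bar A_i$ smooth. We evaluate $\bar A_i$ at the limit.

Agent $i$ has two nonparallel link directions $b$ and $b'$. Otherwise a nonzero flex would move agent $i$ alone, which rigidity excludes because the other agents are not collinear.

Suppose $\bar{\mathcal L}_iZ=0$. Then $U_lZ=(p_l-p_i)^\wedge B$ for all $l$, where $B$ is the lower block of $CZ$. Applying (1) to $I+b^\wedge B$ gives
$$b^\wedge B=\alpha P_b+\beta b^\wedge,$$
and likewise for $b'$ with scalars $\alpha',\beta'$. So $b$ and $b'$ are eigenvectors of $B$. Applying the displayed identity to $b'$ shows that $\alpha P_bb'$ is a multiple of $b\times b'$, whence $\alpha=0$. Similarly, $\alpha'=0$.

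The ranges of $B-\beta I$ and $B-\beta'I$ therefore lie on the lines of $b$ and $b'$, respectively. The difference $(\beta'-\beta)I$ has rank at most two, so $\beta=\beta'$ and $B=\beta I$. Thus $\ker\bar{\mathcal L}_i$ is spanned by the matrix $H$ with $U_lH=(p_l-p_i)^\wedge$ for all $l$. Consequently, for some $\kappa>0$,
$$\bar{\mathcal M}_iZ=\kappa H\sum_{l\in\mathcal N_i}\langle U_lH,U_lZ\rangle.$$
In particular, $\bar{\mathcal M}_iH\ne0$, so $\bar{\mathcal T}_i$ is positive definite.

Let $Z_*$ consist of the first three columns of $C^{-1}$. Then $U_lZ_*=I$ for every $l$, so $\bar{\mathcal L}_iZ_*=(I,0)$. Also $\bar{\mathcal M}_iZ_*=0$, because skew-symmetric matrices are orthogonal to $I$. Hence $\bar{\mathcal T}_iZ_*=U_i^\top$, and $\bar Z_i$ is a positive multiple of $Z_*$.

Each curve $\bar A_i(U(t))$ therefore has finite length and converges exponentially to a positive multiple of the same $A_*$. Positive factors do not change $\rho$. Lemma 3 and Fubini's theorem give the result. ∎

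### D. Proof of Theorem 6

*The graph.* Decompose $K_6$ into three Hamiltonian paths, colored 1, 2, 3. Obtain $\mathcal H$ from $K_6$ by taking the mod-2 homology cover three times. A cycle in such a cover projects to a nonbacktracking closed walk that uses each edge an even number of times. So each step at least doubles the girth, and $\mathcal H$ has girth at least 24.

Automorphisms lift to these covers, so $\mathcal H$ is connected, 5-regular and vertex-transitive. A connected vertex-transitive graph has edge-connectivity equal to its degree [19, Sec. 3.3]. Thus $\mathcal H$ is 5-edge-connected and, being 5-regular, has no cut vertex. Let it have $N$ vertices and $m=5N/2$ edges.

Form $\mathcal G$ by replacing each vertex with a copy of $K_5$, attaching its five edges to different vertices. A cut that splits no clique is a cut of $\mathcal H$. A cut that splits at least two cliques has at least eight edges. A cut that splits exactly one has at least four edges inside it and at least one outside, since $\mathcal H$ has no cut vertex. So $\mathcal G$ is 5-regular and 5-edge-connected.

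The edges of $\mathcal H$ form a perfect matching of $\mathcal G$, so their directions $\beta=(\beta_e)$ can be prescribed freely. Let $\beta_e^0=\epsilon_c$ when $e$ has color $c$. We use the open set of positions for which $\beta$ is sufficiently close to $\beta^0$.

*The flexes.* The colored paths lift to $s=N/2$ paths of five edges, which we call strands. Each vertex $v$ lies on one strand $S_a(v)$ of each color $a$. At $\beta^0$, the $m$ equations $\beta_e\cdot(u_v-u_w)=0$, $e=\{v,w\}$, are independent, because each color class is a forest. Their solutions have a basis $B\in\mathbb R^{3N\times s}$ in which row $a$ of $B_v$ is the unit row vector indexed by $S_a(v)$. This basis extends continuously to nearby $\beta$.

For symmetric $s\times s$ matrices $\Gamma$, consider the linear system
$$B_v\Gamma B_v^\top=I\quad\text{for all }v,\qquad[\beta_e^\wedge,B_v\Gamma B_w^\top]=0\quad\text{for all }e=\{v,w\}. \tag{9}$$
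It is always consistent: constants are flexes, so some $K$ has $B_vK=I$ for all $v$, and $\Gamma=KK^\top$ is a solution. At $\beta^0$, $\Gamma=I$ is also a solution, because the girth gives $B_vB_w^\top=\epsilon_c\epsilon_c^\top$ on an edge of color $c$.

*The rank of (9) is constant near $\beta^0$.* The symmetric blocks $D_v=B_v\Gamma B_v^\top$ obey the $m$ relations $\beta_e^\top(D_v-D_w)\beta_e=0$. These are independent at $\beta^0$, and hence nearby. If all $D_v$ vanish, then $B_v\Gamma B_w^\top$ annihilates $\beta_e$ on both sides. The commutators of such matrices with $\beta_e^\wedge$ form a 2-dimensional space. So the rank is at most $(6N-m)+2m$.

At $\beta^0$, the left sides of (9) include the $s=3N-m$ diagonal entries of $\Gamma$ and the $3N$ entries $\Gamma[S_a(v),S_b(v)]$, $a<b$. For each edge $\{v,w\}$, with $a,b$ the two colors other than its own, they also include, up to sign,
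$$\Gamma[S_a(v),S_a(w)]-\Gamma[S_b(v),S_b(w)],\qquad \Gamma[S_a(v),S_b(w)]+\Gamma[S_b(v),S_a(w)].$$
Each off-diagonal entry in this list comes from a contact between two distinct strands. A contact is a common vertex, or a joining edge that lies on neither strand. Two contacts between the same strands would create a cycle of length at most 12. So no entry occurs twice, and these $6N+m$ functionals are independent. By lower semicontinuity, the rank equals $6N+m$ near $\beta^0$.

*Claims 1 and 2.* A consistent linear system of constant rank has a continuously varying solution set. Hence (9) has a solution $\Gamma\succ0$ near $I$. Give all agents of clique $v$ the matrix $U_v=B_v\Gamma^{1/2}$. Then $\bar\Psi(U)=0$, while $\|U_vU_w^\top\|^2$ is near 1 on the matching edges. This proves claim 1.

As long as $\mathcal E_0$ contains no matching edge, $W_l=U_lU_i^\top$ is admissible. So the minimum in Step 2 is below 3 on every matching edge, and none is ever added. This proves claim 2.

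*Claim 3.* Since $s>3$, the column space of $U$ contains the constants and a flex $u$ with $u_v=0\ne u_w$ for some $v,w$. Choose a small nonzero $x$ that is not parallel to $u_w$, and put
$$\bar A_l=\eta\big(\operatorname{diag}(3,2,1)+u_lx^\top\big),\qquad\eta>0.$$
All $\bar A_l$ have distinct singular values. Moreover, $\rho(\bar A_v)=I\ne\rho(\bar A_w)$, because $\bar A_w$ is not symmetric.

For small $\eta$, we have $\bar A=UK$ with $\|K\|<1$. Since $r\ge s+3$, $K$ is the upper left block of some $Q\in O(r)$. Then $\begin{pmatrix}U&0\end{pmatrix}Q$ is a zero of $\bar\Psi$ whose first three columns are $\bar A$.

Every local minimum of an analytic function is Lyapunov stable under its gradient descent flow [20]. So trajectories that start near this zero have finite length and limits near it. By continuity of $\rho$, the target orientations of cliques $v$ and $w$ still differ. Lemma 3 and Fubini's theorem give a set of positive measure on which alignment fails. ∎

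## References

[1] Q. V. Tran, H.-S. Ahn and J. Kim, "Direction-only orientation alignment of leader-follower networks," arXiv:2202.02224, 2022.

[2] G. Piovan, I. Shames, B. Fidan, F. Bullo and B. D. O. Anderson, "On frame and orientation localization for relative sensing networks," *Automatica*, vol. 49, pp. 206–213, 2013.

[3] Q. V. Tran, H.-S. Ahn and B. D. O. Anderson, "Distributed orientation localization of multi-agent systems in 3-dimensional space with direction-only measurements," *IEEE CDC*, 2018.

[4] S. Leonardos, K. Daniilidis and R. Tron, "Distributed 3-D bearing-only orientation localization," *IEEE CDC*, 2019.

[5] Q. V. Tran, B. D. O. Anderson and H.-S. Ahn, "Pose localization of leader-follower networks with direction measurements," *Automatica*, 2020.

[6] M. Boughellaba and A. Tayebi, "Bearing-based distributed pose estimation for multi-agent networks," arXiv:2304.01884, 2023.

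[7] J. F. Presenza, L. J. Colombo, I. Mas and J. I. Giribet, "Multi-robot bearing-based pose estimation via angle rigidity," arXiv:2606.03931, 2026.

[8] Y. Wang, X. Wen and F. Gao, "Certifiable mutual localization and trajectory planning for bearing-based robot swarm," arXiv:2401.07784, 2024.

[9] W. Whiteley, "The union of matroids and the rigidity of frameworks," *SIAM J. Discrete Math.*, vol. 1, 1988.

[10] J. Thunberg, J. Markdahl and J. Gonçalves, "Dynamic controllers for column synchronization of rotation matrices: a QR-factorization approach," *Automatica*, 2018.

[11] S. Burer and R. D. C. Monteiro, "A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization," *Math. Program.*, vol. 95, 2003.

[12] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[13] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

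[14] E. D. Bolker and B. Roth, "When is a bipartite graph a rigid framework?" *Pacific J. Math.*, vol. 90, 1980.

[15] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, 2025.

[16] I. Benjamini, S. Haber, M. Krivelevich and E. Lubetzky, "The isoperimetric constant of the random graph process," *Random Structures Algorithms*, vol. 32, 2008.

[17] U. Feige, M. Krivelevich and D. Reichman, "Contagious sets in random graphs," *Ann. Appl. Probab.*, vol. 27, 2017.

[18] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Bologna, 1984.

[19] C. Godsil and G. Royle, *Algebraic Graph Theory*. Springer, 2001.

[20] P.-A. Absil and K. Kurdyka, "On the stable equilibrium points of gradient systems," *Systems Control Lett.*, vol. 55, 2006.
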